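# TERMINATION OF ITERATIVE LINEAR PROGRAMMING FOR LINEAR COMPLEMENTARITY PROBLEMS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shiau's iterative linear programming method (LCP-ILP) for the linear complementarity problem either ends at a solution or keeps the complementarity gap bounded away from zero. We show that, in exact arithmetic, it is undecidable which of the two occurs. There is one fixed integer matrix $M$ for which no algorithm decides, from a rational $q$ and a starting vertex, whether the method will reach a solution, even when a solution is known to exist. The matrix can be taken triangular with nonnegative diagonal, hence a limit of P-matrices. Alternatively, it can be taken so that $M+M^T$ has a single negative eigenvalue. The result does not depend on the pivot rule. It persists when the linear programs are solved only to a fixed relative accuracy, provided they return vertices and the line search is exact. It follows that successful runs have no computable length bound, and that the probability of success on a simple random family of problems is not a computable number.

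AMS (MOS) Classification: 90C33, 65K05, 03D35

Key Words: Linear complementarity, Frank–Wolfe method, finite termination, undecidability, counter machine

## SIGNIFICANCE AND EXPLANATION

A pivoting method for the linear complementarity problem eventually reports success or failure. An iterative method has to be stopped when it appears to have stalled. This work shows that for LCP-ILP no test can always recognize a stall correctly. While its objective value hardly changes, the method can be carrying out an arbitrary computation, at the end of which it jumps to the solution. This happens immediately outside the two main classes of matrices for which the method is guaranteed to succeed.

## 1. INTRODUCTION

We consider the linear complementarity problem (LCP) of finding $x\in\mathbb R^n$ such that

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0, \tag{1.1}$$

and ask whether one can tell if the iterative scheme of Shiau [13] is going to solve it.

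The scheme decreases $f(x):=x^T(Mx+q)$ over the feasible region $\{x\ge0,\ Mx+q\ge0\}$. For feasible $x$ and $y$ put

$$d(x,y):=\nabla f(x)^T(x-y),\qquad d(x):=\max_{y\text{ feasible}}d(x,y).$$

The maximum is finite [13, Theorem 4.2], so it is attained at a vertex. It is zero exactly when $x$ is a Karush–Kuhn–Tucker (KKT) point of this minimization problem. Given $x^k$, the simplex-based method LCP-ILP pivots on the cost vector $\nabla f(x^k)$ until the current vertex $y^k$ is optimal or satisfies the cut

$$d(x^k,y^k)\ge f(x^k). \tag{1.2}$$

Then $x^{k+1}=x^k+t_k(y^k-x^k)$, where $t_k\in[0,1]$ minimizes $f$. The cut is an *overcut* if no feasible point satisfies it. In that case the iteration is a step of the Frank–Wolfe method [8].

Shiau proved that the method either terminates at a solution or keeps $f(x^k)$ above a positive constant [13, Theorem 4.3]. The first alternative holds for every feasible problem when $M$ is positive semidefinite or a P-matrix [13, Corollary 4.4]. For general matrices he reports how many random problems were solved and how many were not. To make such a count one must be able to tell the alternatives apart.

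We show that this is impossible in general. For every counter machine we construct a matrix $M$ on which the method simulates the machine, with the input written in two entries of $q$. The method reaches a solution if and only if the machine halts (Theorem 3.4). The matrix can be a limit of P-matrices, or a positive semidefinite matrix bordered by one row and one column. Section 4 draws the consequences. It also shows that failure can be detected whenever the iterates accumulate at a strict local minimizer.

The matrices for which every KKT point is a solution, for every $q$, are the row sufficient ones [6]. That criterion does not predict an individual run for other matrices. Predicting the behavior of the Lemke–Howson method or of Dantzig's simplex rule is PSPACE-complete [9, 7], and online gradient descent can encode polynomial-space computations [5]. Undecidability is known for replicator dynamics [1], and noncomputability for block Gauss–Seidel minimization of general computable functions [2]. Frank–Wolfe iterates can fail to converge on specially constructed convex functions [3]. Here the function is a quadratic with rational coefficients and the Hessian is fixed.

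Simulating machines by piecewise linear maps is a standard technique [10, 14], and we use it in 3.1 and 3.2. The resemblance of short Frank–Wolfe steps to orthogonal projections is also known [11]. The work here is to make a descent method, which chooses its own vertices, execute such a map forever, in spite of the nonlinearity of the line search.

We use the following terms. Let $0<\vartheta\le1$. A *$\vartheta$-run* starts at a vertex $x^0$. At each iteration it takes any vertex $y^k$ that satisfies either (1.2) or

$$d(x^k,y^k)\ge\vartheta\,d(x^k), \tag{1.3}$$

and performs the exact line search above. It stops only at a KKT point. LCP-ILP, with any pivot rule that avoids cycling, produces 1-runs. The general scheme [13, 3.4], with its rule of halving the depth of the cut, produces $\frac12$-runs if it selects vertices. Unit vectors are written $e_i$, and $|\cdot|$ is the Euclidean norm.

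## 2. THE BASIC IDEA

We first embed a minimum norm problem in an LCP, with one vertex altered so that it becomes a solution.

**2.1 The Problems.** Let $a_0,a_1,\dots,a_h$ be integer vectors, called *atoms*, with $h\ge3$, $a_0=0$, and not all zero. Put $C:=4\max_i|a_i|^2$ and

$$G_{ij}:=C+a_i^Ta_j\quad\text{for }(i,j)\ne(h,h),\qquad G_{hh}:=0 .$$

All entries except $G_{hh}$ lie in $[3C/4,\,5C/4]$. Let $\eta=(\eta_1,\eta_2)$ with $0<\eta_2<\eta_1<1$.

We define $M$ and $q=q(\eta)$ by listing the slack complementary to each variable. Both of the following problems have variables $\lambda_0,\dots,\lambda_h$, followed by variables $\zeta_1,\zeta_2$ with slacks

$$1-\eta_1-\lambda_0,\qquad 1-\eta_2-\lambda_0-\lambda_1 . \tag{2.1}$$

**(a)** There is one further variable $\zeta_3$, with slack $\sum_i\lambda_i-1$. The slack of $\lambda_i$ is $G_{ii}\lambda_i+2\sum_{j<i}G_{ij}\lambda_j$.

**(b)** The slack of $\lambda_h$ is $\sum_i\lambda_i-1$. For $i<h$ the slack of $\lambda_i$ is $\sum_{j<h}G_{ij}\lambda_j+2G_{ih}\lambda_h$, plus $\zeta_1+\zeta_2$ if $i=0$, and plus $\zeta_2$ if $i=1$. □

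Let $\Delta$ be the set of feasible points with $\zeta=0$ and $\sum_i\lambda_i=1$. We identify such a point with $\lambda$.

**2.2 Lemma.** *In both problems $M$ is an integer matrix independent of $\eta$, and the following hold.*

*(i) In (a), $M$ is lower triangular with nonnegative diagonal. In (b), $M$ becomes positive semidefinite when row and column $h$ are deleted, $M+M^T$ has exactly one negative eigenvalue, and $e_h$ is the unique solution.*

*(ii) Every vertex lies in $\Delta$. The points $e_2,\dots,e_h$ are vertices, and every other vertex has $\lambda_0+\lambda_1\ge1-\eta_1$. One of the latter is*

$$x^0(\eta):=(1-\eta_1)e_0+(\eta_1-\eta_2)e_1+\eta_2e_2 .$$

*(iii) On $\Delta$ we have $f=\lambda^TG\lambda$, and $e_h$ is the only solution in $\Delta$. Let $\lambda,y\in\Delta$ with $\lambda_h=0$, and put $s:=\sum_i\lambda_ia_i$. Then*

$$f(\lambda)=C+|s|^2,\qquad d(\lambda,y)=2\Big(|s|^2-\sum_i y_i\,s^Ta_i\Big), \tag{2.2}$$

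*and the cut at $\lambda$ is an overcut.*

**Proof.** (i) The assertion for (a) is read off from the slacks. In (b),

$$f=\lambda^TG\lambda+\lambda_h\Big(\sum_i\lambda_i-1\Big)+(1-\eta_1)\zeta_1+(1-\eta_2)\zeta_2 .$$

All terms are nonnegative on the feasible region, and they vanish together only at $e_h$. For $\lambda_h=0$ the quadratic part is $C(\sum\lambda_i)^2+|\sum\lambda_ia_i|^2\ge0$. Hence there is at most one negative eigenvalue. There is one, because the principal minor of $\frac12(M+M^T)$ on the indices $0,h$ is $C-(C+\frac12)^2<0$.

(ii) Since $G\ge0$, the only constraints besides nonnegativity that matter are (2.1) and $\sum\lambda_i\ge1$. Thus a vertex has $\zeta=0$. If $\sum\lambda_i>1$, some $\lambda_i$ with $i\ge2$ is positive and can be moved both ways, so the point is not a vertex. A vertex at which both slacks (2.1) are positive is a vertex of the unit simplex, hence some $e_i$ with $i\ge2$. If one of these slacks is zero, then $\lambda_0+\lambda_1\ge1-\eta_1$. Finally, the three positive coordinates of $x^0(\eta)$ are determined by three tight constraints.

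(iii) The formulas follow by substitution. For every vertex $y$,

$$f(\lambda)-d(\lambda,y)=2\lambda^TGy-\lambda^TG\lambda\ge\tfrac32C-\tfrac54C>0 . \qquad\square$$

Until it selects a vertex with $y_h>0$, a run is therefore trying to make $s^k:=\sum_i\lambda_i^ka_i$ small. It is convenient to remove the shrinking factors $1-t_k$. Put

$$N_0:=1,\qquad N_{k+1}:=N_k/(1-t_k),\qquad S^k:=N_ks^k .$$

The *score* of atom $i$ is $\sigma_i:=-(S^k)^Ta_i$. The score of a vertex $y$ is $\sigma(y):=\sum_iy_i\sigma_i$.

**2.3 Lemma.** *Consider an iteration of a $\vartheta$-run with $\lambda^k_h=0$, and write $S=S^k$.*

*(i) $\sigma(y^k)\ge\vartheta\max_y\sigma(y)-|S|^2$, where the maximum is over the vertices.*

*(ii) Suppose $|S|\le\frac13$ and $y^k=e_i$, with $i<h$ and $\sigma_i>0$. Then $0<t_k\le\frac32|S|$, and $S^{k+1}=S+\mu a_i$, where $\mu$ is such that*

$$(S^{k+1})^Ta_i=\delta\quad\text{for some }\delta\in[0,\,2|S|^2]. \tag{2.3}$$

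**Proof.** (i) The cut is an overcut, so (1.3) holds. By (2.2), $\frac12N_k\,d(x^k,y)=\sigma(y)+|S|^2/N_k$, and $N_k\ge1$.

(ii) Write $s=s^k$. We have $|a_i|\ge1$, $|s|\le|S|$ and $s^Ta_i<0$. The norm on the line through $s$ and $a_i$ is least at

$$t=\frac{s^T(s-a_i)}{|s-a_i|^2},\qquad 0<t\le\frac{|s|}{|s-a_i|}\le\tfrac32|S|\le\tfrac12 .$$

Hence $t_k=t$, and $S^{k+1}=S+N_{k+1}t\,a_i$. The point $s^{k+1}$ is orthogonal to $a_i-s^{k+1}$. Therefore $(S^{k+1})^Ta_i=N_{k+1}|s^{k+1}|^2\le2N_k|s|^2\le2|S|^2$. □

So an iteration picks an atom of high score and projects $S$ orthogonally to it, with an overshoot of second order. We shall use the coordinates of $S$ as registers. Some atoms pass a much reduced copy of a linear form in these registers to other registers, and other atoms erase registers. Larger quantities have higher scores, so one stage is finished before the next begins.

Every register must be erased in every cycle. Otherwise an old overshoot would eventually exceed the shrinking signal. This is why we first turn the machine into a network in which all nodes are always in use.

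## 3. THE SIMULATION

A *counter machine* has counters $c_1,\dots,c_r$ with nonnegative integer values, and instructions $1,\dots,\bar p$ with $\bar p\ge2$. It starts at instruction 1 and halts at instruction $\bar p$. Every other instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the test. Every recursively enumerable set of positive integers is the set of those $c$ for which some such machine halts when started with counters $(c,0,\dots,0)$ [12]. We fix a machine and a rational $\vartheta\in(0,1]$.

**3.1 Codes.** A vector $v=(v_0,v_*,v_1,\dots,v_r)$ is a *$\xi$-code* of the configuration $(p,c_1,\dots,c_r)$ if

$$|v_0-1|\le\xi,\qquad|v_*-pv_0|\le\xi,\qquad|v_i-v_0-2^{-c_i}|\le\xi\,2^{-c_i}\quad(1\le i\le r).$$

We only use $\xi\le\frac1{40}$. Such codes form a bounded set, and their coordinates exceed $\frac34$. The *tests* are the linear forms

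$$2v_*-(2j+1)v_0\quad(1\le j<\bar p),\qquad 4v_i-7v_0\quad(1\le i\le r).$$

On a code each test has absolute value at least $\frac34$. The signs of the tests determine, and are determined by, the *pattern* $\pi$, which consists of $p$ and the set of counters that are zero. Write $\pi_\psi=\pm1$ for the sign of the test $\psi$. The test $\ell_h(v):=2v_*-(2\bar p-1)v_0$ is positive exactly when $p=\bar p$.

The pattern determines the next instruction $p'$ and the changes $b_i\in\{-1,0,1\}$ of the counters. (If $p=\bar p$, let $p'=p$ and $b_i=0$.) The linear map

$$F_\pi:\quad v_0\mapsto v_0,\qquad v_*\mapsto p'v_0,\qquad v_i\mapsto v_0+2^{-b_i}(v_i-v_0)$$

takes a $\xi$-code with pattern $\pi$ to a $\xi$-code of the next configuration. □

We compute this update by a network with two layers of *nodes*, numbered 0 and 1. Each node owns some *gates*. A gate $g$ is a rational linear form $\ell_g$ in the values of the nodes of the other layer.

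Given a constant $\Lambda\ge1$, a vector $u$ of values on one layer is *regular* if:

- its coordinates lie in $[\frac12,\Lambda]$;
- every node of the other layer owns one gate, its *winner*, with $\ell_g(u)\in[\frac12,\Lambda]$;
- all remaining gates of that layer have $\ell_g(u)\le0$.

The vector of the winning values is denoted by $L(u)$.

**3.2 Lemma.** *There are a network, whose layer 0 is indexed like the codes, and constants $\Lambda\ge1$ and $\varepsilon_0>0$ with the following property. Every $\frac1{40}$-code $v$ is regular. If $v$ has pattern $\pi$ and $|u-L(v)|\le\varepsilon_0$, then $u$ is regular and*

$$L(u)=F_\pi(v)+O(|u-L(v)|),$$

*uniformly in $v$.*

**Proof.** Layer 1 has a node for each coordinate of $v$, with a single gate that copies this coordinate. It also has a node $z_\psi$ for each test $\psi$, with the two gates $\psi$ and $-\psi$. Thus $L(v)$ consists of $v$ and the numbers $z_\psi=|\psi(v)|\ge\frac34$.

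Node $j$ of layer 0 owns, for each pattern $\pi'$, the gate

$$F_{\pi'}(v)_j-K\sum_\psi\big(z_\psi-\pi'_\psi\,\psi(v)\big),$$

where $v$ now stands for the copies in layer 1. At $L(v)$ the sum is zero if $\pi'=\pi$, and at least $\frac32$ otherwise. For a large integer $K$, the gate of $\pi$ therefore has the value $F_\pi(v)_j>\frac34$, and the others have values at most $-1$. There are finitely many gates and the codes are bounded. Hence one pair $\Lambda,\varepsilon_0$ serves for all codes. □

**3.3 The Atoms.** Treat $\ell_h$ as one more gate, which reads layer 0 and belongs to no node. Choose a positive integer $D$ such that all the forms $D\ell_g$ have even integer coefficients. We join nodes to gates by signed *wires* as follows.

(0) If node $i$ has coefficient $b$ in $D\ell_g$, run $|b|$ wires from $i$ to $g$, each with the sign of $b$.

(1) Add pairs of wires of opposite signs, both from one node of the layer being read, until all gates read the same number $A$ of wires.

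(2) Add negative wires, read by no gate, until the same number $B$ of wires leave every node.

Let $W$ be the set of wires. The atoms will lie in $\mathbb Z^W$. Let $\beta_j$ be the indicator vector of the wires leaving node $j$. Let $\alpha_g$ be the signed indicator vector of the wires read by $g$. The $\beta_j$ have disjoint supports, and so do the $\alpha_g$. For values $u$ on the layer read by $g$,

$$\alpha_g^T\sum_iu_i\beta_i=D\ell_g(u).$$

Choose an integer $P>16D\Lambda/\vartheta$. Then choose a positive integer $\tau$ so large that

$$\gamma:=\frac{\tau D}{\tau^2B+A}\qquad\text{satisfies}\qquad32P^3A\Lambda\gamma\le\vartheta . \tag{3.1}$$

The atoms are the following.

- The *input atoms* are $a_0=0$, $\ a_1=\beta_0+\beta_*+\beta_1+2\sum_{i=2}^r\beta_i$ and $a_2=a_1+\beta_1$. The nodes named here are those of layer 0.
- Each gate $g$ owned by a node $j$ has the atom $P^2(\tau\beta_j-\alpha_g)$.
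- Each wire $\omega$ has an *eraser*. It is $-Pe_\omega$ if $\omega$ is positive and $-e_\omega$ if $\omega$ is negative.
- The *halting atom* is $a_h=-P^3\alpha_h$. □

For $\varepsilon>0$ and an integer $c\ge1$, define the triangle of parameters

$$R_c:=\Big\{\eta:\ 0<\eta_1\le\varepsilon2^{-c},\quad\big|2^c\eta_2/\eta_1-1\big|\le\tfrac1{100}\Big\}.$$

It contains the point $\eta(c):=(\varepsilon2^{-c},\varepsilon4^{-c})$.

**3.4 Theorem.** *Form either of the problems 2.1 from the atoms 3.3, and let $\nu$ be the number of nodes plus the number of wires. There is a rational $\varepsilon\in(0,1)$ such that the following holds for every $c\ge1$, every $\eta\in R_c$, and every $\vartheta$-run from $x^0(\eta)$.*

*(i) If the machine halts on input $c$ after $J$ steps, the run ends at the solution $e_h$ after exactly $\nu J+1$ iterations.*

*(ii) If the machine does not halt on input $c$, the run is infinite and converges to a KKT point at which $f=C>0$.*

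**Proof.** See Appendix. □

The matrix depends only on the machine and on $\vartheta$. The outcome, and even the number of iterations, is the same for all the choices that a $\vartheta$-run may make.

## 4. CONSEQUENCES FOR THE SIMPLEX-BASED METHOD

The starting vertex $x^0(\eta)$ is the one found by an ordinary phase I. Start at the origin, put an artificial variable in the only violated constraint $\sum\lambda_i\ge1$, and use the least-index rule. Then $\lambda_0$, $\lambda_1$ and $\lambda_2$ enter in turn, with values $1-\eta_1$, $\eta_1-\eta_2$ and $\eta_2$, and the artificial variable leaves.

From now on the machine is one whose halting set $\mathcal H$ is a complete recursively enumerable set.

**4.1 Theorem.** *There is an integer matrix $M$ for which the following question is undecidable: given a rational $q$ for which (1.1) is solvable, and a starting vertex, does LCP-ILP reach a solution? The matrix may be chosen to have either one of these properties.*

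*(a) $M$ is triangular with nonnegative diagonal, so that $M+\kappa I$ is a P-matrix for every $\kappa>0$.*

*(b) $M$ has a positive semidefinite principal submatrix of order $n-1$, and $M+M^T$ has exactly one negative eigenvalue. In this case one may also promise that the solution is unique.*

*For each fixed $\vartheta$, the matrix can be chosen so that the same holds for every rule that generates $\vartheta$-runs.*

**Proof.** By Theorem 3.4, a run for $q(\eta(c))$ from $x^0(\eta(c))$ reaches a solution if and only if $c\in\mathcal H$. The properties of $M$ are those of Lemma 2.2. If $\vartheta$ is irrational, use a smaller rational number in the construction. □

For a computable pivot rule the iterates are rational and success is witnessed by a finite run. The question is then exactly as hard as the halting problem.

The next corollary concerns the two usual stopping rules, an iteration limit and a tolerance on stationarity.

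**4.2 Corollary.** *Let $M$ be as in Theorem 4.1, and run LCP-ILP with a computable pivot rule on the problems $q=q(\eta(c))$ from $x^0(\eta(c))$.*

*(i) No computable function of $q$ bounds the number of iterations of the successful runs.*

*(ii) Let $\mathrm{tol}(q)$ be any computable function with positive rational values. For some $q$, the run reaches an iterate with $d(x^k)<\mathrm{tol}(q)$ and $f(x^k)\ge C$, and afterwards finds a solution.*

**Proof.** (i) Running the method up to such a bound would decide $\mathcal H$.

(ii) Run the method until it finds a solution or $d(x^k)<\mathrm{tol}(q)$. One of these happens, because $d(x^k)\to0$ in case (ii) of Theorem 3.4. All iterates other than the solution have $f\ge C$ by (2.2). If no run stopped by the tolerance could later succeed, this procedure would decide $\mathcal H$. □

Theorem 3.4 holds on sets of parameters of positive area. It therefore also affects the quantity that an experiment with random problems estimates. Recall that a real number is *computable* if an algorithm approximates it to any prescribed accuracy. The following is an analogue of the noncomputability of Chaitin's halting probability [4].

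**4.3 Corollary.** *Let $M$ be as in Theorem 4.1, and let $\eta$ be uniformly distributed on the triangle $0<\eta_2<\eta_1<1$. The probability that LCP-ILP, with the least-index rule and the phase I above, solves the problem with $q=q(\eta)$ is not a computable number.*

**Proof.** Let $X$ be the set of successful parameters, and $X_k$ the set of those solved within $k$ iterations. An iteration consists of finitely many rational operations and sign tests. So $X_k$ is semialgebraic, with a description over $\mathbb Q$ that can be computed from $k$.

By Tarski's decision procedure [15] we can list the rational rectangles contained in $X_k\cap R_c$, and those contained in $X_k\setminus R_c$. The boundary of a semialgebraic set has area zero. Hence the areas of $X\cap R_c$ and $X\setminus R_c$ can both be approximated from below, uniformly in $c$.

If their sum were computable, the first area could also be approximated from above. By Theorem 3.4 that area is $0$ if $c\notin\mathcal H$, and is the known positive area of $R_c$ if $c\in\mathcal H$. This would decide $\mathcal H$. □

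The limit $\bar x$ in Theorem 3.4(ii) is not a local minimizer, since $f((1-t)\bar x+te_h)=C(1-t^2)$. Some feature of this kind is unavoidable.

**4.4 Theorem.** *Fix a computable pivot rule. There is an algorithm which, given rational $M$, $q$ and a starting vertex, decides whether LCP-ILP reaches a solution, provided that the run is finite or has an accumulation point $\bar x$ with $f(\bar x)>0$ that is a strict local minimizer of $f$ on the feasible region.*

**Proof.** The function $f$ is quadratic and has negative slope at $x^k$ in the search direction. So it is nonincreasing along the segment from $x^k$ to $x^{k+1}$.

Suppose that a closed ball contains $x^k$, that $f>0$ at its feasible points, and that $f>f(x^k)$ at the feasible points of its boundary. Then the run never leaves the ball, and it fails. For a rational ball these conditions are decidable [15]. The algorithm runs the method and meanwhile tests all pairs of an iterate and a rational ball.

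If $\bar x$ exists, take a rational ball with $\bar x$ in its interior such that $f>f(\bar x)$ at all its other feasible points. By compactness, $f$ exceeds $f(\bar x)$ by a positive margin on the feasible part of the boundary. An iterate close enough to $\bar x$ then passes the test. □

**4.5 Remarks.**

(i) The problems constructed here are easy, since $e_h$ solves all of them. What is undecidable is the behavior of the method.

(ii) Exact arithmetic and the exact line search are used in the proof. We claim nothing for floating point implementations, or for implementations of the general scheme that select points other than vertices.

(iii) The matrices are very large. We do not know the least order for which Theorem 4.1 holds, nor whether one matrix can have both properties (a) and (b).

## APPENDIX

We prove Theorem 3.4. Constants in $O(\cdot)$ may depend on the machine, the atoms and $\vartheta$. They do not depend on $\varepsilon$, $c$, $\eta$ or the iteration. We take $\varepsilon$ small enough for the finitely many estimates below. Note that (3.1) gives $\gamma\Lambda\le\frac1{32}$.

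Put $E:=8\Lambda^2|W|$ and $\rho_m:=\eta_1\gamma^m$ for $m\ge-2$. We divide the run into phases $m=0,1,\dots$. In phase $m$, the nodes of layer $m\bmod2$ and the wires leaving them are *active*. We say that phase $m$ *starts with* $u$ if, at its first iteration, $\lambda_h=0$ and

$$\begin{aligned}|S_\omega-\rho_mu_i|&\le E\rho_{m-2}^2&&\text{for each wire $\omega$ leaving an active node $i$},\\ |S_\omega|&\le E\rho_{m-1}^2&&\text{for each inactive wire $\omega$}.\end{aligned}\tag{A.1}$$

Both right-hand sides are $O(\rho_m^2)$.

**Lemma A.1.** *Suppose phase $m$ starts with a regular vector $u$.*

*(i) If $m$ is even and $\ell_h(u)\ge\frac12$, the next vertex selected is $e_h$.*

*(ii) If $m$ is odd, or if $\ell_h(u)\le0$, the run first selects the winners, then the erasers of the positive active wires, and then the erasers of the negative active wires. Each is selected exactly once, and $|S|=O(\rho_m)$ throughout. After that, phase $m+1$ starts with a vector $L(u)+O(\rho_m)$.*

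**Proof.** Write $\rho=\rho_m\le\varepsilon$. We use induction on the iterations of the phase, assuming that the selections so far have followed the stated order.

*The effect of the steps.* By (2.3), an eraser changes only its own wire, and leaves it in $[-2|S|^2,0]$. A winner $g$ owned by node $j$ adds to $S$ the vector

$$\frac{\alpha_g^TS-\tau\beta_j^TS+\delta/P^2}{\tau^2B+A}\,(\tau\beta_j-\alpha_g).$$

The atoms of different winners have disjoint supports, and they precede all erasers. So by (A.1) the numerator is $D\rho\,\ell_g(u)+O(\rho^2)$. The step therefore adds one and the same amount

$$\gamma\rho\,\big(\ell_g(u)+O(\rho)\big) \tag{A.2}$$

to every wire leaving $j$. It changes each wire read by $g$ by $1/\tau$ times this amount, up to sign. Consequently, throughout the phase,

$$S_\omega\in\begin{cases}[\rho/4,\ 2\Lambda\rho]&\text{if $\omega$ is active and not yet erased},\\ [-E\rho^2,\ 0]&\text{if $\omega$ is active and erased},\\ [-O(\rho^2),\ 2\gamma\Lambda\rho]&\text{if $\omega$ is inactive}.\end{cases}\tag{A.3}$$

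In particular $2|S|^2\le E\rho^2$. This justifies the second line of (A.3) at the next erasure, and gives $|S|\le\frac13$ as required in Lemma 2.3.

*The scores.* Divide the atoms into five classes.

| Class | Atoms | Score |
|---|---|---|
| 1 | the halting atom, in case (i) only | at least $P^3\rho/4$ |
| 2 | winners not yet selected | in $[P^2\rho/4,\ 2D\Lambda P^2\rho]$ |
| 3 | erasers of unerased positive active wires | in $[P\rho/4,\ 2\Lambda P\rho]$ |
| 4 | erasers of unerased negative active wires | in $[\rho/4,\ 2\Lambda\rho]$ |
| 5 | all others | at most $\vartheta\rho/16+O(\rho^2)$ |

The first four bounds follow from (A.1) and (A.3). For class 5, note first that every wire is at least $-O(\rho^2)$. Hence

$$-\beta_j^TS\le O(\rho^2)\quad\text{for every node }j. \tag{A.4}$$

We go through the members of the class.

- The input atoms have scores at most $O(\rho^2)$, by (A.4).
- The erasers of erased wires have scores at most $0$.
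- Consider the erasers of inactive wires, the gates that read inactive wires, and the halting atom when $m$ is odd. By (A.3) and (A.4) their scores are at most $2P^3A\gamma\Lambda\rho+O(\rho^2)$. Now apply (3.1).
- There remain the gates that read active wires and either are not winners or have been selected already. We include here the halting atom when $m$ is even and $\ell_h(u)\le0$.

We show that the atoms of this last kind have scores at most $O(\rho^2)$ in each of the three parts of the phase.

While winners are being selected, the wires read by a non-winner $g$ are untouched. Thus $\alpha_g^TS=D\rho\,\ell_g(u)+O(\rho^2)\le O(\rho^2)$, and (A.4) bounds the rest of its score. A selected winner has score $-\delta\le0$ by (2.3), and the other winners do not change that score.

While positive wires are being erased, $\alpha_g^TS$ can only decrease, and the inactive wires do not change. So none of these scores increases.

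Once all positive active wires are erased, they are at most $0$, and the negative wires are at least $-O(\rho^2)$. Hence $\alpha_g^TS\le O(\rho^2)$, and (A.4) applies again. This proves the bound for class 5.

*The selection.* Until the phase ends, one of the classes 1–4 is nonempty. Let $\sigma^*\ge\rho/4$ be the largest score in the first nonempty class. By the choice of $P$, all atoms in later classes have scores below $\vartheta\sigma^*/2$. Thus $\sigma^*$ is the largest score of any atom. It is also the largest score of any vertex, because the atoms in classes 1–4 correspond to vertices.

By Lemma 2.2(ii), a vertex that is not a unit vector has weight at most $\eta_1$ outside the input atoms. Its score is at most $\eta_1\sigma^*+O(\rho^2)<\vartheta\sigma^*/2$. On the other hand, Lemma 2.3(i) gives

$$\sigma(y^k)\ge\vartheta\sigma^*-O(\rho^2)>\vartheta\sigma^*/2 .$$

Therefore $y^k=e_i$ for an atom $i$ in the first nonempty class. This proves (i), and completes the induction in (ii).

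*The end of the phase.* All active wires are now erased, so they are at most $E\rho_m^2$ in absolute value. Each wire leaving an inactive node $j$ began the phase with absolute value at most $E\rho_{m-1}^2$, and has received the amount (A.2) once. Define $u'_j$ by setting that amount equal to $\rho_{m+1}u'_j$. Then (A.1) holds for $m+1$ and $u'$, with the same constant $E$, and $u'=L(u)+O(\rho_m)$. □

**Proof of Theorem 3.4.** At $x^0(\eta)$ we have

$$S^0=(\eta_1-\eta_2)a_1+\eta_2a_2=\eta_1\sum_iv^0_i\beta_i,\qquad v^0=(1,\ 1,\ 1+\eta_2/\eta_1,\ 2,\dots,2).$$

So phase 0 starts with $v^0$. By the definition of $R_c$, this vector is a $\frac1{100}$-code of the initial configuration on input $c$.

Suppose phase $2j$ starts with a $\xi_j$-code $v^j$ of the configuration after $j$ steps, where $\xi_j\le\frac1{40}$. Suppose also that this configuration is not halting, and let $\pi$ be its pattern. Apply Lemma A.1(ii) twice, using Lemma 3.2 for regularity. After exactly $\nu$ iterations, phase $2j+2$ starts with

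$$v^{j+1}=F_\pi(v^j)+O(\rho_{2j}).$$

The vector $F_\pi(v^j)$ is a $\xi_j$-code of the next configuration. No counter in that configuration exceeds $c+j+1$, and $\rho_{2j}\le\varepsilon2^{-c}4^{-j}$. Hence $v^{j+1}$ is a $\xi_{j+1}$-code of it, with

$$\xi_{j+1}\le\xi_j+O\big(2^{c+j}\rho_{2j}\big)\le\xi_j+O\big(\varepsilon2^{-j}\big).$$

The increments have sum $O(\varepsilon)$, uniformly in $c$. Since $\xi_0=\frac1{100}$, a small $\varepsilon$ keeps every $\xi_j$ below $\frac1{40}$. The simulation therefore continues for as long as the machine runs.

If the machine halts after $J$ steps, then $\ell_h(v^J)\ge\frac34$, and the next vertex is $e_h$ by Lemma A.1(i). On the segment to $e_h$ the function $f$ is positive except at $e_h$, where it is zero. So the line search returns $e_h$, which proves (i).

If the machine does not halt, the run is infinite and $\lambda^k_h=0$ for all $k$. The phases have bounded length, so $|S^k|$ tends to zero geometrically. By Lemma 2.3(ii), $\sum t_k<\infty$. The iterates therefore converge to a point $\bar x\in\Delta$ with $\lambda_h=0$ and $s=0$. By (2.2), $f(\bar x)=C$ and $d(\bar x,y)=0$ for every vertex $y$. Thus $\bar x$ is a KKT point, which proves (ii). □

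## REFERENCES

1. G. P. Andrade, R. Frongillo and G. Piliouras, "No-regret learning in games is Turing complete", ACM Conference on Economics and Computation, 2023.
2. H. Boche, V. Pohl and H. V. Poor, "Fundamental limits for iterated function optimization on Turing machines", IEEE International Symposium on Information Theory, 2025.
3. J. Bolte, C. W. Combettes and É. Pauwels, "The iterates of the Frank–Wolfe algorithm may not converge", arXiv:2202.08711, 2022.
4. G. J. Chaitin, "A theory of program size formally identical to information theory", Journal of the ACM 22, 1975, 329–340.
5. V. Chatziafratis, T. Roughgarden and J. R. Wang, "On the computational power of online gradient descent", Conference on Learning Theory, 2019.
6. R. W. Cottle, J.-S. Pang and V. Venkateswaran, "Sufficient matrices and the linear complementarity problem", Linear Algebra and its Applications 114/115, 1989, 231–249.
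7. J. Fearnley and R. Savani, "The complexity of the simplex method", ACM Symposium on Theory of Computing, 2015.
8. M. Frank and P. Wolfe, "An algorithm for quadratic programming", Naval Research Logistics Quarterly 3, 1956, 95–110.
9. P. W. Goldberg, C. H. Papadimitriou and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions", ACM Transactions on Economics and Computation 1, 2013.
10. P. Koiran, M. Cosnard and M. Garzon, "Computability with low-dimensional dynamical systems", Theoretical Computer Science 132, 1994, 113–128.
11. F. Locatello, R. Khanna, M. Tschannen and M. Jaggi, "A unified optimization view on generalized matching pursuit and Frank–Wolfe", Artificial Intelligence and Statistics, 2017.
12. M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.
13. T.-H. Shiau, "An iterative scheme for linear complementarity problems", Technical Summary Report #2737, Mathematics Research Center, University of Wisconsin–Madison, 1984.
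14. H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets", Journal of Computer and System Sciences 50, 1995, 132–150.
15. A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.
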